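# The Exact Limit of Sparse Link Prediction in Complete-Tree Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2025) proposed the complete-tree (CT) space, a product of $n$ trees, as a latent geometry for link prediction from few observed links. We determine exactly what this geometry achieves. Nodes are placed at random, the link probability decreases with distance, and a constant number of links per node is observed. For every $n\ge2$, we express the optimal recall with $v^x$ candidates per node through a max–min problem on a Galton–Watson tree. We also give a polynomial-time algorithm that comes arbitrarily close to this optimum. A lower bound for Euclidean space then separates the two geometries. With the same distribution of link lengths, the number of links needed for positive recall in CT space is at most $e$ times the Euclidean number, and it can be smaller by an unbounded factor. Under Kleinberg's link law, nine observed links per node suffice for every nontrivial list size and every $n\ge2$, whereas no constant suffices in Euclidean space. A single tree obeys the Euclidean bound, so the advantage comes from the product structure.

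## 1. Introduction

In many networks, most links have never been observed. Gao et al. (2025) asked which latent geometry makes the best use of the few that have. Their candidate is the CT space, in which a node is a tuple of leaves of $n$ complete trees and distance is the average height of the lowest common ancestors. They report good predictions on sparsely observed networks. They explain this by counting hypotheses up to symmetry, which gives a sufficient sample size of order $nv\log v$ for $v$ nodes.

That argument leaves three questions open. How well can links be predicted from only $O(v)$ observations? Can the optimum be reached efficiently? And does Euclidean space really need more data? The last question cannot be settled by comparing two sufficient conditions. It needs a bound that holds for every predictor.

We answer these questions for random networks generated by the geometry. The mechanism is as follows. In Euclidean space, a link drawn from a ball of volume $v^{-y}$ locates its endpoint within that volume, and a bounded number of such links does no better in the exponent. In CT space, a ball is a union of boxes of many shapes. One long link may fix many digits in the first tree, and another may fix many digits in the second. Together they locate a node far more precisely than either does alone. Plentiful long links can therefore predict rare short ones.

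Our contributions are:

1. **Theory.** We find the optimal recall in CT space of any fixed dimension $n\ge2$, at every constant observed degree (Theorem 4.2).
2. **Algorithm.** We approach this optimum in polynomial time, without being told the shape or length of any link (Section 5).
3. **Comparison.** We bound every predictor in Euclidean space and in a single tree, and deduce an unbounded separation in sample complexity (Theorems 4.3 and 4.4).

## 2. Related Work

### 2.1. Limits of Link Prediction

Clauset et al. (2008) predict links by fitting a single hierarchy. Sarkar et al. (2010) justify common-neighbor heuristics in Euclidean latent models. García-Pérez et al. (2020) study the limit on predictability when the link probabilities are known, which corresponds to the oracle of Section 3.3. At constant degree the oracle is in general out of reach, and we compute the shortfall.

### 2.2. Networks with Several Latent Metrics

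Kleinberg (2001) introduced a tree model of small worlds, and Watts et al. (2002) proposed several simultaneous hierarchies. The closest algorithmic work is by Abraham et al. (2015). They separate a union of Euclidean small worlds at degree $\Omega(\log^2v)$, and handle a single metric at constant degree. Among their open directions are several metrics at constant degree, ultrametrics, and models in which similarities in different categories reinforce each other. The CT model has all three features. Their guarantee, low distortion, is finer than ours, which is sharp in the degree and in the exponent of the list size. Step 4 of our Algorithm 1 adapts their idea of counting links between two estimated balls.

### 2.3. Sparse Block Models

For a flat partition into many communities, Chin et al. (2025) prove impossibility below a percolation threshold and locate the information-theoretic threshold up to a constant factor. With at most $v^{1/2-\Omega(1)}$ communities, they also prove low-degree hardness below the Kesten–Stigum bound. Peel and Schaub (2024) observe that nested partitions can help or hinder detection. Our impossibility proofs are also percolation arguments, but our model has no hard phase.

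We borrow path-counting matrices from Massoulié (2014), semidefinite programs with path constraints from Banks et al. (2021), and minimum-norm projection as a way of preserving correlation from Hopkins and Steurer (2017).

## 3. Preliminaries

Fix integers $b\ge2$ and $n\ge1$, and reals $c>0$ and $\gamma\in(0,1)$. Limits are taken as $v\to\infty$. Put $L=\log_bv$ and $m=\lfloor(1-\gamma)L\rfloor$.

### 3.1. Metric Spaces

A point of the CT space is an $n$-tuple of strings over $\mathbb Z_b$, each of length $k-1\ge m$. The *overlap* $\omega(y,z)\in\mathbb N^n$ lists the lengths of the common prefixes of $y$ and $z$. Write $|s|=\sum_js_j$, and compare vectors coordinatewise. The CT distance equals $1-|\omega|/(n(k-1))$, so the balls are
$$\mathcal B_r(y)=\{z:|\omega(y,z)|\ge r\}.$$
We use only the levels $r=0,\dots,m$. These balls depend only on the first $m$ digits of each string, so we may take the strings to be infinite.

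For a *shape* $s\in\mathbb N^n$, the relation $\omega\ge s$ partitions the space into $b^{|s|}$ classes, called *$s$-boxes*. We identify a box with the set of nodes in it. A ball of level $r$ is a union of one box of each shape with $|s|=r$. Its volume $\beta_r$ therefore satisfies
$$b^{-r}\le\beta_r\le(r+1)^nb^{-r}.\tag{1}$$

Following Gao et al., *Euclidean space* means a sphere $\mathbb S^\ell$ with cosine similarity. Its dimension $\ell$ is any constant. There we let $\mathcal B_r(y)$ be the cap around $y$ with the same volume $\beta_r$.

### 3.2. Sparsely Observed Networks

The nodes $u\in V=\{1,\dots,v\}$ receive independent uniform positions $f_u$, which are hidden. Given a probability distribution $\pi_v$ on $\{0,\dots,m\}$, set
$$K(y,z)=c\sum_{r=0}^m\pi_v(r)\frac{\mathbf 1[z\in\mathcal B_r(y)]}{\beta_r},\qquad P_{uw}=\frac{K(f_u,f_w)}v\le cv^{-\gamma}.\tag{2}$$
Every nonnegative, nonincreasing function of distance that has mean $c$ and is constant on $\mathcal B_m$ is of this form.

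We observe independent $\mathrm{Poisson}(P_{uw})$ numbers of links between the pairs $u\le w$. Thus $c$ is the observed mean degree, and the sample contains about $cv/2$ links.

We assume that the law of $r/L$ under $\pi_v$ converges weakly to a *profile* $\pi$ with $\pi(\{0\})=0$. Informally, a link draws $Y\sim\pi$ and joins a node to one of its $v^{1-Y}$ nearest nodes. The uniform profile on $[0,1-\gamma]$ is *Kleinberg's law*. It arises when the link probability is inversely proportional to the number of closer nodes, down to neighborhoods of size about $v^\gamma$.

### 3.3. Recall

A *predictor with list exponent $x\in(0,1)$* maps the observed graph to a set $\Lambda$ of at most $v^{1+x}$ ordered pairs. It may be randomized and may know the model parameters. Its *recall* is
$$\mathrm{Rec}=\frac1{cv}\,\mathbb E\sum_{(u,w)\in\Lambda}P_{uw}.$$
Asymptotically, this is the probability that a new link is listed, the analogue of Hits@$K$ with $K=v^x$.

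Put $\alpha_x=\pi([1-x,1])$. If $\pi$ has no atom at $1-x$, an *oracle* that knows all positions has optimal limiting recall $\alpha_x$. It can list the balls of level above $(1-x+\varepsilon)L$, while by (1) the levels below $(1-x-\varepsilon)L$ contribute at most $v^{-\varepsilon}$ to any recall.

Finally, $\theta(a)$ denotes the survival probability of a $\mathrm{Poisson}(a)$ branching process.

## 4. Exact Bounds for the Complete-Tree Space and Others

We first treat the CT space, then Euclidean space, and then compare them. The proofs are in Appendix A.

### 4.1. The Complete-Tree Space

Let $n\ge2$. A link of length parameter $Y$ splits its shared digits uniformly among the $n$ trees. This leads to the following limit object.

**Definition 4.1 (Resolution).** Let $S=YD$, where $Y\sim\pi$ and $D$ is an independent uniform point of the simplex $\{D\in[0,1]^n:|D|=1\}$. Give the edges of a $\mathrm{Poisson}(c)$ Galton–Watson tree independent marks distributed as $S$. Let
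$$\tau_j=\sup\{\sigma:\text{some infinite path from the root has }S_j\ge\sigma\text{ on every edge}\},$$
with $\tau_j=0$ if the tree is finite. For independent $S,\tau,\tau'$, where $\tau'$ is a copy of $\tau$, the *resolution* is
$$Z=\sum_{j=1}^n\min(S_j,\tau_j,\tau'_j).$$

Here $\tau_j$ is the depth to which a node can be located in tree $j$. Different trees may use different paths.

**Theorem 4.2.** *Consider CT space with $n\ge2$, and let $x\in(0,1)$.*

1. *Every predictor with list exponent $x$ has $\limsup\mathrm{Rec}\le\Pr(Z\ge1-x)$.*
2. *For every $\varepsilon>0$, a randomized polynomial-time predictor lists at most $v^x$ candidates for each node and has $\liminf\mathrm{Rec}\ge\Pr(Z>1-x)-\varepsilon$.*

The two probabilities agree for all but countably many $x$.

### 4.2. Euclidean Space and a Single Tree

**Theorem 4.3.** *In Euclidean space of any fixed dimension, and in CT space with $n=1$, every predictor with list exponent $x$ has*
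$$\limsup\mathrm{Rec}\le\alpha_x\,\theta(c\alpha_x)^2.$$
*In particular, the recall tends to zero if $c\alpha_x\le1$.*

In these spaces, the short links must percolate on their own before any positive fraction of them can be predicted.

### 4.3. Comparison of Sample Complexities

Let $c^*(x)$ be the infimum of the degrees $c$ at which some predictor with list exponent $x$ has $\limsup\mathrm{Rec}>0$.

**Theorem 4.4.** *Let $n\ge2$, and give the CT and Euclidean models the same profile $\pi$.*

1. *If $\pi((1-x,1])>0$, then*
$$c^*_{CT}(x)=\left[\int\Big(1-\frac{1-x}{ny}\Big)_+^{n-1}d\pi(y)\right]^{-1}\le\frac e{\alpha_x}\le e\,c^*_{Eu}(x).$$
2. *Under Kleinberg's law, for all $x\in(\gamma,1)$,*
$$c^*_{CT}(x)<9,\qquad c^*_{Eu}(x)\ge\frac{1-\gamma}{x-\gamma}.$$
3. *Suppose $\pi$ has no atoms, and let $\delta>0$. There is $c_0=c_0(\pi,n,\delta)$ such that, for all $c\ge c_0$ and all $x$, a polynomial-time predictor in CT space achieves a $1-\delta$ fraction of the oracle's recall. In Euclidean space, for every $c$ there is an $x$ at which the oracle's recall is positive and every predictor's recall tends to zero.*

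For $n=2$ and Kleinberg's law, part 1 gives $c^*_{CT}=1/(1-z+z\ln z)$ with $z=(1-\alpha_x)/2$.

*Table 1.* Observed degree needed for positive recall under Kleinberg's law.

| Oracle recall $\alpha_x$ | $0.5$ | $0.1$ | $0.01$ | $\to0$ |
|---|---|---|---|---|
| Two trees (exact threshold) | $2.48$ | $5.24$ | $6.37$ | $6.52$ |
| Euclidean space or one tree | $\ge2$ | $\ge10$ | $\ge100$ | $\infty$ |

## 5. Cover Refinement

The mean number of links that stay inside a box of volume $v^{-\sigma}$ tends to
$$a(\sigma)=c\int(1-\sigma/y)_+^{n-1}\,d\pi(y),\tag{3}$$
whatever the shape of the box. Set $a(\sigma)=c$ for $\sigma<0$. For $n\ge2$, the function $a$ is continuous even when $\pi$ has atoms. On $[0,\infty)$ it is strictly decreasing until it reaches zero.

The algorithm descends through the scales in small steps. Knowledge of one scale removes most of the noise at the next, and continuity lets the descent proceed as long as $a(\sigma)>1$. Boxes of different shapes overlap, so we recover a cover of the nodes instead of a partition.

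### 5.1. Covers

Put $h=\lceil\sqrt{\log v}\rceil$ and $p=1/\log v$. Split the links at random into a constant number of *reserve folds*, each with probability $p$, and a *main fold* $G$ with the remaining probability $q=1-o(1)$. Given the positions, the folds are independent Poisson graphs.

Let $G_s$ consist of the links of $G$ with overlap at least $s$. A node is *$s$-deep* if it starts a self-avoiding path of $h$ links in $G_s$.

**Definition 5.1 (Complete cover).** A *$(\sigma,\eta)$-cover* is a family of at most $v^{\sigma+\eta}$ node sets, each of size at most $v^{1-\sigma+\eta}$. A random cover is *complete* if the following holds for every sequence of shapes with $|s|/L\to\sigma$. Each $s$-box $C$ can be assigned a member $T_C$, or the empty set, so that the expected number of $s$-deep nodes in $\bigcup_C(C\setminus T_C)$ is $o(v)$.

**Theorem 5.2.** *If $n\ge2$, $\sigma\ge0$ and $a(\sigma)>1$, then for every $\eta>0$ a complete $(\sigma,\eta)$-cover can be computed in polynomial time.*

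### 5.2. Refinement

At scale zero, the cover $\{V\}$ is complete. Suppose Theorem 5.2 holds at $\sigma_0$, and let $\sigma>\sigma_0$ satisfy
$$a(\sigma)>\max\{1,a(\sigma_0)^{3/4}\}.$$
Given $0<\eta<\gamma/20$, choose constants $\zeta>0$, $\lambda_0$ and $\lambda$ such that, with $d=a(\sigma_0-\zeta)+\zeta$,
$$\max\{d^{3/4},\,a(\sigma+\eta)\}<\lambda_0<\lambda<a(\sigma).\tag{4}$$
Put $\eta_0=\min(\zeta,\gamma)/10$. Let $\mathsf{Cover}_0$ compute a complete $(\sigma_0,\eta_0)$-cover, with its internal randomness drawn once.

**Algorithm 1 (Refinement).** Take three reserve folds $G',G'',G'''$ that $\mathsf{Cover}_0$ does not use, with adjacency matrices $A',A'',A'''$.

1. **Filter.** A *bridge* is a self-avoiding path of $2h+1$ links whose middle link is in $G'$ and whose other links are in $G$. For each bridge, run $\mathsf{Cover}_0$ with the links of that bridge deleted. *Accept* the bridge if its endpoints lie in a common member of the result. Let $W_{uw}=1$ if an accepted bridge joins $u$ and $w$, and $W_{uw}=0$ otherwise.
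2. **Project.** Let $X^*$ minimize $\|X\|_F$ subject to
$$X\succeq0,\qquad0\le X_{uw}\le1,\qquad\sum_wX_{uw}\le v^{1-\sigma+\eta},\qquad\langle W,X\rangle\ge v\lambda^{2h}.$$
Set $X^*=0$ if the program is infeasible.
3. **Spread.** Let $N(u)=\{w:X^*_{uw}\ge v^{-2\eta}\}$. Let $N^+(u)$ be the union of $N(z)$ over all $z$ within distance $3h$ of $u$ in $G\cup G'$.
4. **Merge.** Let $T(u)=\{w:\mathbf 1_{N^+(u)}^\top A''A'''\mathbf 1_{N^+(w)}\ge v^{1-\sigma-5\eta}\}$.
5. **Sample.** Output $T(u)$ for $\lfloor v^{\sigma+\eta}\rfloor$ independent uniform nodes $u$, omitting sets larger than $v^{1-\sigma+12\eta}$.

**Running time.** The algorithm returns the empty family if a node has degree above $\log^2v$ in the folds it uses, an event of negligible probability. Otherwise there are at most $v^{1+o(1)}$ bridges. The recursion has constant depth, so the total time is polynomial.

The proof needs the minimizer only when the last constraint can be met with a factor of two to spare. The feasible set then contains a ball of inverse-polynomial radius, and the ellipsoid method finds $X^*$ to Frobenius error $1/v$. Such an error affects none of our estimates. If the method fails, we use $X^*=0$.

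### 5.3. Prediction

**Algorithm 2 (Intersection).** Choose a small $\xi>0$. Put $\eta=\xi/(10n)$ and $\Gamma=\{0\}\cup\{i\xi:i\ge1,\ a(i\xi)>1\}$.

1. Compute a complete $(\sigma,\eta)$-cover for each $\sigma\in\Gamma$, using $\{V\}$ at zero.
2. From each cover, delete the nodes that lie in more than $v^{3\eta}$ of its members.
3. For every $n$-tuple of members of these covers whose intersection has at most $v^{x-4n\eta}$ nodes, output all pairs in the intersection.

The algorithm never has to decide which tree a set belongs to.

## 6. Conclusion and Discussion

In a product of at least two trees, the resolution $Z$ determines both what can be predicted and what can be predicted efficiently. This proves a strong form of the thesis of Gao et al. in a generative model, and it gives a different reason for it. A single tree has all the hierarchical permutation symmetries, yet it obeys the Euclidean bound. The gain appears when several trees are learned from different links and then intersected.

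The results assume fixed dimension and uniform positions, and have no degree correction. They resolve list sizes at the level of exponents. They compare networks generated in the two spaces with the same link profile, and do not compare two embeddings of one network. The degree of the polynomial running time depends on the parameters and on $\varepsilon$, and we make no claim of practicality.

## A. Theoretical Proofs

We use three standard results.

- **Matrix Bernstein** (Tropp, 2012). Let $X_i$ be independent centered Hermitian $N\times N$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le\Sigma$. Then $\|\sum_iX_i\|=O(\sqrt{\Sigma t}+Rt)$ with probability at least $1-2Ne^{-t}$. Taking limits of Bernoulli sums extends this to $\sum_e(A_e-\mathbb EA_e)M_e$, where the $A_e$ are independent Poisson variables and $\|M_e\|\le R$.
- **Matrix Efron–Stein** (Paulin et al., 2016, Theorem 4.2). Let $F$ be a bounded Hermitian matrix function of independent variables. Let $F^{(e)}$ be its value after resampling variable $e$, and let $\mathbf V=\frac12\sum_e\mathbb E[(F-F^{(e)})^2\mid\text{original variables}]$. Then $\mathbb E\operatorname{tr}(F-\mathbb EF)^{2j}\le(4j)^j\,\mathbb E\operatorname{tr}\mathbf V^j$ for all integers $j\ge1$.
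- **Mecke's formula** (Last and Penrose, 2017, Chapter 4). For a Poisson process $G$ with intensities $P_e$, summing over tuples of distinct points gives
$$\mathbb E\sum_{e_1,\dots,e_j\in G}\phi(e_1,\dots,e_j;\,G-e_1-\dots-e_j)=\sum_{e_1,\dots,e_j}P_{e_1}\cdots P_{e_j}\,\mathbb E\,\phi(e_1,\dots,e_j;\,G)$$
for every $\phi\ge0$.

The maximum degree $\Delta$ of a Poisson graph with bounded expected degrees satisfies $\Pr(\Delta>t)=O(ve^{-t})$. Our choice of $h$ therefore gives
$$\mathbb E(\Delta+2)^{O(h)}=v^{o(1)},\qquad(\log v)^{O(h)}=v^{o(1)},\qquad(\log v)^{O(1)}=e^{o(h)}.\tag{5}$$
Loops and repeated links count as cycles. The *weight* of a family of events $E_{uw}$ is $(cv)^{-1}\mathbb E\sum_{u,w}P_{uw}\mathbf 1[E_{uw}]$. The diagonal pairs have weight $o(1)$.

### A.1. Basic Estimates

In this subsection $n\ge2$. Define
$$\nu(s)=\mathbb E_z\big[K(y,z)\mathbf 1[\omega(y,z)\ge s]\big],$$
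which does not depend on $y$.

For uniform $z$, the probability of a given overlap $\omega$ is proportional to $b^{-|\omega|}$. Given $|\omega|$, the overlap is therefore uniform over the compositions of $|\omega|$. Moreover,
$$\frac{\Pr(|\omega|=r+i)}{\Pr(|\omega|=r)}\le(1+i)^{n-1}b^{-i}.$$
So, conditionally on $|\omega|\ge r$, the excess $|\omega|-r$ is tight uniformly in $r$. It follows that the overlap of a link, divided by $L$, converges in law to $S$.

The marginals of $S$ have no atoms, and $\Pr(D\ge z)=(1-|z|)_+^{n-1}$ for $z\ge0$. Hence
$$\sup_s|\nu(s)-a(|s|/L)|\to0.\tag{6}$$

The CT space is a group under digitwise addition. The *depth* $t\in\mathbb N^n$ of a character $\chi$ records the last digit on which $\chi$ depends in each string. Let $\Phi_{u\chi}=\chi(f_u)/\sqrt v$, where $\chi$ ranges over the $v^{1-\gamma+o(1)}$ characters with $|t|\le m+n$. Call the positions *typical* if:

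- **(T1)** $\big|v^{-1}\sum_wK(y,f_w)\mathbf 1[\omega(y,f_w)\ge s]-\nu(s)\big|\le v^{-\gamma/3}$ for every point $y$ and every $s\in\{0,\dots,\lceil L\rceil\}^n$.
- **(T2)** Every $s$-box with $|s|\le m$ holds between $\frac12vb^{-|s|}$ and $2vb^{-|s|}$ nodes.
- **(T3)** $\|\Phi^*\Phi-I\|\le v^{-\gamma/3}$.

After normalization, each condition concerns a sum of independent terms of size at most $v^{-\gamma+o(1)}$, with total variance at most $v^{-\gamma+o(1)}$. There are only polynomially many distinct conditions. By Bernstein's inequality, they all hold except with probability $\exp(-v^{\Omega(1)})$. Atypical positions thus have weight $o(1)$.

Let $P_s$ be $P$ restricted to the pairs with $\omega\ge s$, and let
$$(Q_s)_{uw}=\frac{b^{|s|}}v\,\mathbf 1[\omega(f_u,f_w)\ge s].$$

**Lemma A.1.** *The following hold uniformly over typical positions.*

1. *The radius-$4h$ neighborhoods of any two distinct nodes can be coupled to two independent $\mathrm{Poisson}(c)$ Galton–Watson trees, with failure probability $o(1)$. The coupling includes independent marks recording each link's fold and its overlap truncated at $\lceil L\rceil$. Links with $\omega\ge s$ have intensity $\nu(s)$.*
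2. *If $|s_1|,\dots,|s_j|\le m$ and $j\le2h+1$, then $\|Q_{s_1}\cdots Q_{s_j}-Q_{\min_is_i}\|\le v^{-\gamma/4}$, where the minimum is coordinatewise.*
3. *Fix $\sigma'>0$ and $\lambda_0>a(\sigma')$. For $|s|\le m$, the matrix $P_s$ has at most $v^{\sigma'+o(1)}$ eigenvalues of absolute value above $\lambda_0$.*

*Proof.* (1) Explore the neighborhoods one node at a time. With probability $1-o(1)$, only $v^{o(1)}$ nodes are met. There are $(\log v)^{O(1)}$ marks. By (T1) and inclusion–exclusion, the Poisson mean for each mark is within $O(v^{-\gamma/3})$ of its value in the tree. By (2), a step reveals a new link to an already discovered node with probability at most $v^{-\gamma+o(1)}$. These errors sum to $o(1)$.

(2) We have $Q_s=\Phi I_s\Phi^*$, where $I_s$ is the coordinate projection onto the characters of depth at most $s$. Also $I_sI_t=I_{\min(s,t)}$. By (T3), replacing each inner factor $\Phi^*\Phi$ by $I$ costs $O(hv^{-\gamma/3})$ in total.

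(3) Write the kernel of $P_s$ as $F(\omega)=K(\omega)\mathbf 1[\omega\ge s]$. Möbius inversion gives
$$F(\omega)=\sum_tc_t\mathbf 1[\omega\ge t],\qquad c_t=\sum_{J\subseteq[n]}(-1)^{|J|}F(t-\mathbf 1_J),$$
with $F=0$ outside $\mathbb N^n$. Since $K$ is constant for $|\omega|\ge m$, when $|t|>m+n$ the coefficient $c_t$ is a multiple of $\mathbf 1[t=s]=0$. Hence $P_s=\Phi\operatorname{diag}(\hat F)\Phi^*$, where $\hat F(\chi)=\mathbb E_z[F(\omega(0,z))\chi(z)]$.

Given $\omega(0,z)$, the digits of string $j$ after position $\omega_j+1$ are independent and uniform. So a character of depth $t$ satisfies $|\hat F(\chi)|\le\nu((t-\mathbf 1)_+)$. By (6), this is at most $a(\sigma')+o(1)$ when $|t|>\sigma'L$. At most $v^{\sigma'+o(1)}$ characters have $|t|\le\sigma'L$. By (T3), $P_s$ is the sum of a matrix of at most that rank and a matrix of norm less than $\lambda_0$. ∎

### A.2. Theorem 4.2

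**Part 1.** Here $G$ denotes the whole observed graph. We may assume that the predictor is deterministic.

Fix $\sigma_1,\dots,\sigma_n>0$ with $\sum_j\sigma_j<1-x$, and put $s_j=\lfloor\sigma_jL\rfloor$. Let $G^j$ consist of the links with $\omega_j\ge s_j$.

For a pair $u\ne w$, let $J$ be the set of indices $j$ such that one of $u,w$ lies in a component of $G^j$ that has at most $M$ nodes and excludes the other. Call this component $H_j$, choosing that of $u$ if both qualify. The pair is *blocked* if $\omega_j(f_u,f_w)<s_j$ for every $j\notin J$. We show that blocked pairs contribute $o(1)$ to the recall.

Fix $G$. Let $g_1,\dots,g_n$ be independent random strings, where $g_j$ is zero in its first $s_j$ digits and uniform afterwards. Define $gf$ by adding $g_j$ to string $j$ of every node of $H_j$, for each $j\in J$.

This operation preserves the overlap of every link. A link inside $H_j$ has both ends translated equally. A link leaving $H_j$ has a disagreement within the first $s_j$ digits, which are unchanged. Hence $J$, the sets $H_j$, and the event of being blocked are all preserved. The map $f\mapsto gf$ is a translation on each set where $J$ and the $H_j$ are constant, so it preserves measure.

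Up to a factor depending only on $G$, the joint density of positions and graph is
$$\mathsf p(f,G)\propto\prod_{\{y,z\}\in G}P_{yz}\cdot\exp\Big(-\sum_{y\le z}P_{yz}\Big).$$
The product is unchanged by $g$. At most $nM$ nodes move, so for typical $f$, (T1) shows that the sum increases by at most $3cnM$. Thus $\mathsf p(f,G)\le e^{3cnM}\mathsf p(gf,G)$. Changing variables and averaging over $g$ gives
$$\int_{\text{typical, blocked}}P_{uw}(f)\,\mathsf p(f,G)\,df\le e^{3cnM}\int_{\text{blocked}}\mathbb E_gP_{uw}(g^{-1}f)\,\mathsf p(f,G)\,df.\tag{7}$$

By (1), $K\le c\prod_jb^{\min(\omega_j,m)}$. For $j\notin J$, the $j$th factor is at most $b^{s_j}$. For $j\in J$, exactly one of $u,w$ is translated, so $\Pr_g(\omega_j\ge s_j+i)\le b^{-i}$. The $j$th factor then has mean at most $(m+1)b^{s_j}$.

The factors are independent, so (7) is at most $v^{\sum_j\sigma_j-1+o(1)}\Pr(G)$. Summing over $\Lambda(G)$ and over $G$, the blocked pairs contribute at most $v^{x+\sum_j\sigma_j-1+o(1)}=o(1)$.

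Apply this to the finitely many tuples of positive multiples of $\xi$ whose sum is below $1-x$. In the limit model, suppose $Z<1-x-n\xi$. Let $\sigma_j$ be the least multiple of $\xi$ strictly above $\min(S_j,\tau_j,\tau'_j)$. Then $\sum_j\sigma_j<1-x$. For each $j$, either $S_j<\sigma_j$, or one of the two roots has a finite component at threshold $\sigma_j$.

By (T1), (6) and Lemma A.1(1), the pairs blocked for some tuple have weight at least
$$\Pr(Z<1-x-n\xi)-\delta_M-o(1),$$
where $\delta_M\to0$ as $M\to\infty$. Let $v\to\infty$, then $M\to\infty$, and then $\xi\to0$. ∎

**Part 2.** We analyze Algorithm 2 using Theorem 5.2, conditionally on typical positions. A node lies in at most $(|\Gamma|v^{3\eta})^n$ of the intersections, so it receives at most $v^x$ candidates. The members of a cover have total size at most $v^{1+2\eta}$, so step 2 deletes $o(v)$ nodes.

Call $(\sigma_j)\in\Gamma^n$ *admissible* if $1-x+\xi<\sum_j\sigma_j\le1-\gamma$. Fix such a tuple. Let $s^j=\lfloor\sigma_jL\rfloor e_j$, and let $T_j(u)$ be the set assigned to the $s^j$-box of $u$, after the deletions. When $\sigma_j=0$, this set is $V$.

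Replace $T_C$ by the empty set whenever $|T_C\cap C|<v^{-\eta}|C|$. This loses at most $v^{1-\eta}$ further nodes. By (T2), each member is now assigned to at most $2v^{2\eta}$ boxes. So each node $z$ lies in $T_C$ for at most $2v^{5\eta}$ boxes $C$ of shape $s^j$.

A choice of one $s^j$-box for each $j$ determines a box of shape $\sum_js^j$, and $|\sum_js^j|\le m$. Counting the pairs $(u,z)$ by first choosing $z$, and using (T2), gives
$$\sum_u\Big|\bigcap_jT_j(u)\Big|\le v\,(2v^{5\eta})^n\,O\big(v^{1-\sum_j\sigma_j}\big)=O\big(v^{1+x-5n\eta}\big).$$
Thus, for all but $o(v)$ nodes $u$, the intersection $\bigcap_jT_j(u)$ is small enough to be output.

Call $(u,w)$ *resolved* if there is an admissible tuple such that, for each $j$ with $\sigma_j>0$, the two nodes are $s^j$-deep and share an $s^j$-box. By completeness and the preceding bound, every resolved pair is output unless one of its nodes lies in a set of expected size $o(v)$. The row sums of $P$ are bounded, so these exceptions have weight $o(1)$.

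In the limit model, suppose $Z>1-x+(n+1)\xi$. Let $\sigma_j$ be the largest multiple of $\xi$ strictly below $\min(S_j,\tau_j,\tau'_j)$, or zero if this minimum is zero. If $\sigma_j>0$, both roots survive at threshold $\sigma_j$, which almost surely forces $a(\sigma_j)>1$. Also $1-x+\xi<\sum_j\sigma_j\le|S|\le1-\gamma$. The tuple is therefore admissible.

Survival to depth $h$ and survival forever are both approximated by survival to a large fixed depth, because the offspring means converge and $\theta$ is continuous. So (T1), (6) and Lemma A.1(1) show that the resolved pairs have weight at least $\Pr(Z>1-x+(n+1)\xi)-o(1)$. Take $\xi$ small. ∎

### A.3. Theorem 4.3

Generate the graph as a superposition of the levels in (2), and reveal the level of each link to the predictor. Fix $0<\sigma<\sigma'<1-x$ with $\pi(\{\sigma\})=0$, and put $\alpha=\pi((\sigma,1])$. Call a level *short* if $r>\sigma L$, and *long* otherwise. The long part of $P$ has entries at most $cv^{\sigma-1}$, so it contributes $o(1)$ to the recall.

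Except with probability $\exp(-v^{\Omega(1)})$, the following two properties hold:

- Every row of the short part of $P$ sums to $c\alpha+o(1)$.
- $\sup_yv^{-1}\sum_wK(y,f_w)=O(1)$.

Both follow from Bernstein's inequality. For the second property on the sphere, enclose each cap in a cap of twice the radius centered on a $v^{-1}$-net. On the tree, take a union bound over the balls.

Consider the graph of short links. Call $(u,w)$ *blocked* if one of the two nodes lies in a component $H$ that has at most $M$ nodes and excludes the other. The exploration in Lemma A.1(1) shows that the unblocked pairs contribute at most $\alpha\theta(c\alpha)^2+\delta_M+o(1)$ to the recall, where $\delta_M\to0$.

For a blocked pair, move all of $H$ by one random isometry $g$.

- On the tree, add a string that is zero in its first $\lceil\sigma'L\rceil$ digits and uniform afterwards. This preserves the ball of every long level.
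- On the sphere, use a Haar rotation conditioned to move no point by more than $\varrho=v^{-\sigma'/\ell}$.

In both cases, $g^{-1}y$ has density $O(v^{\sigma'})$ for every point $y$. On the sphere, this holds because the conditioning event has measure $\Theta(\varrho^{\dim SO(\ell+1)})$, and its intersection with any coset of the stabilizer of $y$ has measure $O(\varrho^{\dim SO(\ell)})$ in that coset.

On the sphere, call a long link *fragile* if its length is within $\varrho$ of the radius of its cap. That radius is $\Omega(v^{-\sigma/\ell})$, so the expected number of fragile links is $o(v)$. The pairs whose component $H$ touches a fragile link therefore have weight $o(1)$.

For all other blocked pairs, the move keeps every link inside its ball. By the second property above, it decreases the joint density by at most a factor $e^{O(M)}$. The set $H$ is determined by the marked graph, and $\mathbb E_gP_{uw}(g^{-1}f)=O(v^{\sigma'-1})$. The change of variables in (7) now bounds the contribution of these pairs by $O(v^{x+\sigma'-1})=o(1)$.

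Let $M\to\infty$, and then let $\sigma\uparrow1-x$, so that $\alpha\downarrow\alpha_x$. ∎

### A.4. Theorem 4.4

**Part 1.** Put $\sigma^*=(1-x)/n$. If $a(\sigma^*)<1$, then $a(\sigma)<1$ for some $0<\sigma<\sigma^*$. Hence every $\tau_j\le\sigma$, and $Z<1-x$ almost surely.

If $a(\sigma^*)>1$, choose $\sigma>\sigma^*$ with $a(\sigma)>1$ and $\pi((n\sigma,1])>0$. With positive probability, $S_j\ge\sigma$ for all $j$. With positive probability, the root also has $n$ children such that the edge to child $j$ begins an infinite path with $S_j\ge\sigma$. Hence $\Pr(Z>1-x)>0$. Theorem 4.2 and (3) give the formula for $c^*_{CT}$.

The function $\varphi(z)=(1-z/n)_+^{n-1}$ is convex, with $\varphi'(1)=-\varphi(1)$ and $\varphi(1)>1/e$. Therefore
$$\varphi(z)\ge(2-z)_+/e.\tag{8}$$
The integrand in part 1 is thus at least $1/e$ for $y\ge1-x$, which gives $c^*_{CT}\le e/\alpha_x$. Theorem 4.3 gives $c^*_{Eu}\ge1/\alpha_x$.

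**Part 2.** Substitute $y=(1-\gamma)t$ and use $1-x\le1-\gamma$. By (8),
$$\frac1{c^*_{CT}(x)}\ge\frac1e\int_{1/2}^1\Big(2-\frac1t\Big)dt=\frac{1-\ln2}e>\frac19.$$
The Euclidean bound follows from $\alpha_x=(x-\gamma)/(1-\gamma)$.

**Part 3.** Let $y^*$ be the largest point in the support of $\pi$. Choose $\kappa<1$ with $\Pr(\max_jD_j>\kappa)\le\delta/4$. The number $a(\kappa y^*)$ is a positive multiple of $c$. So for large $c$, all $2n$ variables $\tau_j,\tau_j'$ are at least $\kappa y^*$ with probability at least $1-\delta/4$.

If this event holds and $\max_jD_j\le\kappa$, then $Z=Y$. Both events are independent of $Y$. Hence $\Pr(Z>1-x)\ge(1-\delta/2)\alpha_x$ for every $x$, and Theorem 4.2 applies.

In Euclidean space, the absence of atoms lets us choose $x$ with $0<\alpha_x\le1/c$. Theorem 4.3 then applies. ∎

### A.5. A Bound for Bridge Matrices

The proof of Theorem 5.2 needs the following lemma, which does not use the geometry. It says that a bridge matrix has no more large singular values than the mean matrix has.

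**Lemma A.2.** *Fix $d>1$ and $\lambda_0\ge d^{3/4}$. Let $P$ be a symmetric nonnegative matrix with row sums at most $d$ and entries $O(v^{-\gamma})$. Suppose it has $r$ eigenvalues of absolute value above $\lambda_0$. Let $G,G'$ be independent Poisson graphs with means $qP,pP$, where $p,q\le1$, and let $A'$ be the adjacency matrix of $G'$. Let $B_{uw}$ indicate that $G$ has a self-avoiding path of $h$ links from $u$ to $w$. Then, with probability $1-O(1/v)$,*
$$BA'B=M_1+M_2,\qquad\|M_1\|_F\le\sqrt r\,v^{o(1)},\qquad\|M_2\|\le\lambda_0^{2h}(\log v)^{O(1)}.$$

*Proof.* **Step 1: replacing the middle link by its mean.** Neighborhoods in $G$ are dominated by $\mathrm{Poisson}(d)$ branching processes. The size of generation $i$ of such a process, divided by $d^i$, has an exponential moment bounded uniformly in $i$. So with probability $1-O(1/v)$, every ball of radius $h$ has at most $\beta=O(d^h\log v)$ nodes. The columns $B_u$ of $B$ then satisfy $\|B_u\|^2\le\beta$, and $\|B\|\le\beta$.

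Condition on such a $G$. The matrix $B(A'-pP)B$ is a centered Poisson sum of the matrices $B_uB_w^\top+B_wB_u^\top$, with a single term for a loop. Each has norm at most $2\beta$, and its square is $\preceq2\beta(B_uB_u^\top+B_wB_w^\top)$. The total variance is thus $\preceq2\beta dB^2$. Matrix Bernstein gives, with probability $1-O(1/v)$,
$$\|B(A'-pP)B\|\le d^{3h/2}(\log v)^{O(1)}\le\lambda_0^{2h}(\log v)^{O(1)}.$$

**Step 2: splitting the mean.** Write $P=P_{>}+P_{\le}$ according to whether the absolute value of an eigenvalue exceeds $\lambda_0$. Take $M_1=pBP_>B$, so that $\|M_1\|_F\le\sqrt r\,d\beta^2$.

Put $R=|P_\le|^{1/2}$. Then $\|BP_\le B\|\le\|BR\|^2=\|RB^2R\|$, and it remains to bound this norm. The matrix $R$ satisfies
$$\|P^iR\|\le\lambda_0^{i+1/2},\qquad(R^2)_{uu}\le|P|_{uu}\le\sqrt{(P^2)_{uu}}=O(v^{-\gamma/2}),\tag{9}$$
where $|P|$ is the matrix absolute value.

**Step 3: the mean of $RB^2R$.** For $0\le j\le h$, consider the tree made of a trunk of $j$ links followed by two branches of $h-j$ links. Let $\Psi_{uw}$ count the copies of these trees in $G$ whose branches end at $u$ and $w$. When $j=h$, this means $u=w$.

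If the radius-$2h$ neighborhood of $u$ is a tree, then row $u$ of $B^2$ equals row $u$ of $\Psi$. That neighborhood contains a cycle with probability at most $O(h^2d^{4h+1}v^{-\gamma})$, by counting paths from $u$ whose last link returns to an earlier node. Both rows always have sum at most $(h+1)(\Delta+1)^{2h}$. By (5) and Cauchy–Schwarz, $\mathbb EB^2-\mathbb E\Psi$ has absolute row sums at most $v^{-\gamma/2+o(1)}$.

The matrix $\mathbb E\Psi$ is a sum over injective placements of the trees. Allowing all placements adds $O(h^2d^{2h}v^{-\gamma})$ to each row sum. Both error matrices are symmetric, so
$$\Big\|\mathbb EB^2-\sum_{j=0}^hq^{2h-j}P^{h-j}\operatorname{diag}(P^j\mathbf 1)P^{h-j}\Big\|=o(1).$$
Since $d\le\lambda_0^2$, (9) gives $\|\mathbb E\,RB^2R\|\le(h+1)\lambda_0^{2h+1}+o(1)$.

**Step 4: concentration of $RB^2R$.** Resample the multiplicity $A_e$ of one pair $e$. Given $G$, it changes with probability at most $\mathbf 1[A_e>0]+P_e$.

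Let $I_e$ be the coordinate projection onto the nodes within distance $2h$ of $e$ in $G$. Its rank is at most $n_0=2(\Delta+1)^{2h}$. The change $E_e$ in $B^2$ is supported on these rows and columns, and its entries have absolute value at most $n_0$. Hence $\|E_e\|\le n_0^2$. By (9), $\|I_eR^2I_e\|=O(n_0v^{-\gamma/2})$. It follows that
$$(RE_eR)^2\preceq O(n_0^5v^{-\gamma/2})\,RI_eR.$$

A node belongs to the support of $I_e$ only if an endpoint of $e$ lies in its radius-$2h$ ball. Therefore
$$\sum_e(\mathbf 1[A_e>0]+P_e)\,I_e\preceq n_0(\Delta+d)\,I.$$
So the Efron–Stein matrix satisfies $\|\mathbf V\|\le(\Delta+2)^{O(h)}v^{-\gamma/2}$. Apply the inequality with $j=\lceil6/\gamma\rceil$ and use (5). By Markov's inequality,
$$\Pr\big(\|RB^2R-\mathbb E\,RB^2R\|>1\big)\le v^{1-j\gamma/2+o(1)}=O(1/v).$$
Thus $M_2=B(A'-pP)B+pBP_\le B$ has the claimed norm. ∎

### A.6. Theorem 5.2

We condition on typical positions throughout. All estimates are uniform over them.

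It suffices to show that Algorithm 1 returns a complete $(\sigma,12\eta)$-cover. Indeed, by continuity of $a$, each step can lower $a(\sigma_0)$ to any value that is at least $a(\sigma_0)^{4/5}$. Starting from zero, finitely many steps reach any $\sigma$ with $a(\sigma)>1$.

The size bounds hold by construction. To prove completeness, fix shapes $s$ with $|s|/L\to\sigma$. Since $a(\sigma)>0$, we have $\sigma<1-\gamma$. By (T2), the $s$-box $C(u)$ of each node $u$ has size $v^{1-\sigma+o(1)}$.

**Step 1: every feasible matrix has large norm.** Put $t_0=\max\{0,\lfloor(\sigma_0-\zeta)L\rfloor\}$. Call a bridge *stray* if the coordinatewise minimum of the overlaps of its links has sum below $t_0$.

By (1) and (2), $P\le c\sum_{|t|\le m}Q_t$ entrywise, and only shapes $t\le\omega$ contribute to an entry with overlap $\omega$. The intensity of stray bridges between two nodes is thus bounded by the corresponding entry of
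$$c^{2h+1}\sum Q_{t_1}\cdots Q_{t_{2h+1}},$$
where the sum is over sequences with every $|t_i|\le m$ and $|\min_it_i|<t_0$. By (5), there are $v^{o(1)}$ such sequences.

The cover used to test a bridge is computed without that bridge. By Mecke's formula, the expected number of accepted stray bridges is at most the expected total intensity of stray bridges with both ends in a member of $\mathsf{Cover}_0(G)$. Lemma A.1(2) bounds this by
$$v^{o(1)}\,\mathbb E\sum_{T}\Big(|T|^2v^{\sigma_0-\zeta-1}+|T|\,v^{-\gamma/4}\Big)\le v^{1+3\eta_0-\zeta+o(1)}+v^{1+2\eta_0-\gamma/4+o(1)}=o(v).$$

Every other bridge has all its links in $G_t\cup G'_t$ for some shape with $|t|=t_0$. There are $(\log v)^{O(1)}$ such shapes. Let $B_t$ and $A'_t$ be the matrices of Lemma A.2 for these subgraphs. Then, entrywise,
$$W\le\sum_{|t|=t_0}B_tA'_tB_t+W_{\rm stray},$$
and with probability $1-o(1)$ the entries of $W_{\rm stray}$ sum to at most $v$.

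By (T1) and (6), each $P_t$ has row sums at most $d$. By (4) and Lemma A.1(3), it has at most $v^{\sigma+\eta+o(1)}$ eigenvalues of absolute value above $\lambda_0$. A feasible $X$ is positive semidefinite and has entries in $[0,1]$. So Lemma A.2 gives, with probability $1-o(1)$ and for all feasible $X$ at once,
$$v\lambda^{2h}\le\langle W,X\rangle\le v+v\lambda_0^{2h}(\log v)^{O(1)}+v^{(\sigma+\eta)/2+o(1)}\|X\|_F.$$
Since $\lambda>\lambda_0>1$, the first two terms on the right are $o(v\lambda^{2h})$ by (5). Hence every feasible $X$ satisfies
$$\|X\|_F^2\ge v^{2-\sigma-\eta-o(1)}.\tag{10}$$

**Step 2: the minimizer misses no large part of the signal.** Call $u$ an *anchor* if $|N(u)\cap C(u)|\ge v^{1-\sigma-2\eta}$. Let $U$ be the set of nodes that are not anchors, and put
$$X_U=\sum_C\mathbf 1_{U\cap C}\mathbf 1_{U\cap C}^\top,$$
where $C$ ranges over the $s$-boxes. This matrix satisfies the first three constraints of the program. We claim that, when (10) holds,
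$$\langle W,X_U\rangle<2v\lambda^{2h}.\tag{11}$$

Otherwise $X_U$ is feasible. Since $X^*$ is the point of least norm in a convex set containing $X_U$,
$$\langle X^*,X_U\rangle\ge\|X^*\|_F^2\ge v^{2-\sigma-\eta-o(1)}.$$
But the definition of $U$ gives
$$\langle X^*,X_U\rangle\le\sum_{u\in U}\big(|N(u)\cap C(u)|+v^{-2\eta}|C(u)|\big)\le v^{2-\sigma-2\eta+o(1)},$$
a contradiction.

**Step 3: almost every deep node is near an anchor.** An *$s$-bridge* is a bridge all of whose links have overlap at least $s$. It is *robust* if both endpoints remain $s$-deep after its links are deleted. Put $\mu=pq^{2h}\nu(s)^{2h+1}$. By (4)–(6), $\mu/\lambda^{2h}\to\infty$.

By (T1), the total intensity of $s$-bridges from any node is at most $(1+o(1))\mu$. Choose shapes $s^0\le s$ with $|s^0|/L\to\sigma_0$. An $s$-deep node is $s^0$-deep, and the endpoints of an $s$-bridge share an $s^0$-box. Mecke's formula and the completeness of $\mathsf{Cover}_0$ for $s^0$ therefore give
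$$\mathbb E\,\#\{\text{robust $s$-bridges that are not accepted}\}=o(\mu v).\tag{12}$$

Consider the Galton–Watson tree of Lemma A.1(1). The number of robust $s$-bridges from its root has mean at least $\theta(q\nu(s))^2\mu$. This number is bounded by the number of all $s$-bridges, which is generation $2h+1$ of a Poisson branching process with one thinned generation. If $\mu_i$ is the mean size of generation $i$, that count has variance $\mu^2\sum_{i=1}^{2h+1}1/\mu_i$. This is $O(\mu^2)$, because $q\nu(s)\to a(\sigma)>1$ and $p(q\nu(s))^h\to\infty$. By the Paley–Zygmund inequality, there is a constant $\kappa>0$ such that the root starts at least $\kappa\mu$ robust $s$-bridges with probability at least $\kappa$.

Call a node *rich* if it starts at least $\kappa\mu$ robust $s$-bridges and its radius-$(2h+1)$ neighborhood is a tree. Fix $\delta>0$. On survival, the generations of a supercritical Poisson process tend to infinity, and the subtrees below a generation are independent. Hence there is a constant $r_0$ with the following property. In expectation, at most $(\delta+o(1))v$ nodes are $s$-deep but have no rich node within distance $r_0$ in $G_s$. This statement involves only neighborhoods of radius $r_0+3h+1\le4h$, so Lemma A.1(1) transfers it from the tree to the graph.

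The bridges from a rich node have distinct endpoints. By (12), all but an expected $o(v)$ rich nodes start at least $\kappa\mu/2$ accepted $s$-bridges. Suppose such a node has no anchor within distance $2h+1$ in $G_s\cup G'_s$. Then its row contributes at least $\kappa\mu/2$ to $\langle W,X_U\rangle$. By (11), at most $4v\lambda^{2h}/(\kappa\mu)=o(v)$ nodes do so.

The sizes of radius-$r_0$ balls have bounded second moments. By Cauchy–Schwarz, the expected number of nodes within distance $r_0$ of these exceptional rich nodes is $o(v)$.

Call $u$ *good* if some anchor in $C(u)$ lies within distance $3h$ of $u$ in $G\cup G'$. Since $r_0+2h+1\le3h$ for large $v$, and $\delta$ was arbitrary, all but an expected $o(v)$ of the $s$-deep nodes are good.

**Step 4: good nodes in the same box are merged.** Condition on all randomness used before step 4 of the algorithm. The folds $G''$ and $G'''$ are independent of it.

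Let $u,w$ be good nodes of one $s$-box $C$, possibly equal. The sets $F=N^+(u)\cap C$ and $F'=N^+(w)\cap C$ each have at least $v^{1-\sigma-2\eta}$ nodes.

Since $a(\sigma)>0$, some level $r\ge|s|$ has $\pi_v(r)=\Omega(1/L)$. As $n\ge2$, we can define
$$s'=s+(r-|s|)e_1,\qquad s''=s+(r-|s|)e_2.$$
Then $\min(s',s'')=s$. By (1) and (2), $P\ge v^{-o(1)}Q_{s'}$ and $P\ge v^{-o(1)}Q_{s''}$ entrywise. Lemma A.1(2) and the inequality $2\eta<\gamma/4$ give
$$\mathbf 1_F^\top P^2\mathbf 1_{F'}\ge v^{-o(1)}\Big(\frac{b^{|s|}}v|F||F'|-v^{-\gamma/4}\sqrt{|F||F'|}\Big)\ge v^{1-\sigma-4\eta-o(1)}.$$
The last quantity is at least $v^{\gamma/2}$.

A sum of independent Poisson variables with weights in $[0,\bar w]$ and mean $E$ falls below $E/2$ with probability at most $\exp(-E/(8\bar w))$. Apply this first to $\mathbf 1_F^\top(pP)A'''\mathbf 1_{F'}$, whose weights are $O(1)$. Then condition on $A'''$, whose degrees we may assume are at most $\log^2v$, and apply it to $\mathbf 1_F^\top A''A'''\mathbf 1_{F'}$. Each application fails with probability $\exp(-v^{\Omega(1)})$. Hence, with probability $1-o(1)$, we have $w\in T(u)$ for all such pairs at once.

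**Step 5: sizes and sampling.** The row-sum constraint gives $|N(u)|\le v^{1-\sigma+3\eta}$, and the relation $w\in N(u)$ is symmetric. Balls of radius $3h$ have $v^{o(1)}$ nodes. So each set $N^+(u)$ has at most $v^{1-\sigma+3\eta+o(1)}$ nodes, and each node belongs to at most that many of these sets. Consequently,
$$\sum_w\mathbf 1_{N^+(u)}^\top A''A'''\mathbf 1_{N^+(w)}\le v^{2(1-\sigma+3\eta)+o(1)},\qquad|T(u)|\le v^{1-\sigma+11\eta+o(1)}.$$
Thus no sampled set is omitted.

With probability $1-o(1)$, the sample contains a good node of every $s$-box that has at least $v^{1-\sigma-\eta/2}$ good nodes. Assign to each such box the set $T(u)$ of that sampled node. By Step 4, this set contains all the good nodes of the box. The remaining boxes hold at most $b^{|s|}v^{1-\sigma-\eta/2}=o(v)$ good nodes in total.

Together with Step 3, this shows that the expected number of missed $s$-deep nodes is $o(v)$. The cover is complete. ∎
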